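# A Rounding Proof of the Generalization Bound for Truncated Cauchy Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Liu, Zhang, Tao and Davis stated an explicit generalization bound of order $O(\sqrt{\ln n/n})$ for Truncated Cauchy non-negative matrix factorization on $n$ i.i.d. bounded non-negative samples. Their derivation bounds the optimal coefficients and then estimates a covering number. We give a short proof from one elementary rounding lemma and Hoeffding's inequality. It uses neither a bound on the coefficients nor continuity in the basis, and we show that both properties can fail. The resulting bound does not depend on the truncation level. It implies the original bound, including the minimum over the resolution, after two corrections to the printed formula: three denominators must contain the scale parameter instead of the rank, and the excess risk must carry the factor $1/2$ of the objective and be bounded separately from the uniform deviation. Examples show that the printed statement is false without these corrections and that the factor $1/2$ is optimal.

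## 1 Introduction

Non-negative matrix factorization (NMF, [1]) represents each sample as a non-negative combination of a few non-negative basis vectors. Guan *et al.* [2] made this representation robust by replacing the squared error of each entry with a Cauchy loss that becomes constant beyond a threshold. The main theorem for their model, Truncated CauchyNMF, states that for i.i.d. bounded samples the empirical reconstruction error approaches its expectation, uniformly over all bases, at an explicit rate of order $O(\sqrt{\ln n/n})$.

Bounds of this kind are well understood for the squared loss. Maurer and Pontil [3] obtained them for general coding schemes. Vainsencher *et al.* [4], Gribonval *et al.* [5] and Liu *et al.* [6] derived them from covering numbers. The covering argument bounds the optimal coefficients, deduces that the reconstruction error is Lipschitz in the basis, and covers the set of bases by small balls. The analysis in [2] also starts from a bound on the coefficients. With a truncated loss, however, a coefficient can grow at no further cost on entries that are already outliers. The optimal coefficients can then be unbounded, and the reconstruction error can be discontinuous in the basis.

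In this paper, we use the same feature of the loss to shorten the argument. An outlier already pays the maximal loss, so a second basis only has to imitate the first on the inliers. For this it is enough to know the order of the entries in each column and the rounded ratios between consecutive entries, with all very large ratios treated as equal. There are finitely many such descriptions, and a union bound over them proves the theorem.

The paper contributes: (1) a rounding lemma that replaces the coefficient bound, the Lipschitz estimate and the covering by balls; (2) a complete proof of the theorem of [2], corrected as described in Section 2.2, with a smaller constant inside the logarithm that depends on neither the rank nor the truncation level; and (3) examples showing that the coefficient bound fails and that the corrections are needed.

Section 2 states the lemma and the theorem and compares the theorem with the original. Section 3 discusses related work, Section 4 gives the examples, and Section 5 concludes. The proofs of the results of Section 2 are in the appendices.

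## 2 Rounding in Truncated CauchyNMF

Fix a scale $\gamma>0$ and a truncation level $\sigma\in(0,\infty]$, and let $g(x)=\ln(1+\min\{x,\sigma\})$ for $x\ge0$. The case $\sigma=\infty$ is the untruncated Cauchy loss. The reconstruction error of a sample $v\in\mathbb R_+^m$ under a basis $W\in\mathbb R_+^{m\times r}$ is

$$
f_W(v)=\inf_{h\in\mathbb R_+^r}\ \sum_{i=1}^m g\left(\frac{(v-Wh)_i^2}{\gamma^2}\right).
$$

Throughout, $\|\cdot\|$ is the Euclidean norm, the samples satisfy $\|v\|\le\alpha$ for some $\alpha>0$, and

$$B=\alpha^2/\gamma^2 .$$

Taking $h=0$ shows that $0\le f_W(v)\le B$. The columns of $W$ need not be normalized. The following lemma is the only other property of the model that the theorem uses.

**Lemma 1.** *Let $0<\eta\le 1/8$ and $\ln(\sqrt m/\eta)\le 1/(16\eta)$. Then $\mathbb R_+^{m\times r}$ can be partitioned into at most $\frac12(m/\eta^2)^{mr}$ classes such that*

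$$|f_W(v)-f_{W'}(v)|\le 8\eta B$$

*whenever $W$ and $W'$ are in the same class, $v\in\mathbb R_+^m$ and $\|v\|\le\alpha$.*

### 2.1 Generalization Ability

Let $v_1,\dots,v_n$ be drawn independently from a Borel probability measure on $\{v\in\mathbb R_+^m:\|v\|\le\alpha\}$. Write $R(f)=\mathbb E f(v_1)$ and $R_n(f)=\frac1n\sum_{l=1}^n f(v_l)$. Let $W_*$ and $W_n$ minimize $R(f_W)$ and $R_n(f_W)$, respectively. We use only that $W_*$ is non-random and that $R_n(f_{W_n})\le R_n(f_{W_*})$, so the results hold for any such pair.

The objective of [2] is $\frac12\sum_l f_W(v_l)$. In this normalization, the uniform deviation and the excess risk are

$$
\Delta_n=\tfrac12\sup_{W\in\mathbb R_+^{m\times r}}|R(f_W)-R_n(f_W)|,
\qquad
\mathcal E_n=\tfrac12\big(R(f_{W_n})-R(f_{W_*})\big).
$$

**Theorem 1.** *For samples as above and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max\{\Delta_n,\mathcal E_n\}\le
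\Phi:=B\min_{0<\eta\le1}\left\{4\eta+\sqrt{\frac{mr\ln(\sqrt m/\eta)+\ln(2/\delta)}{2n}}\right\}. \tag{1}
$$

**Remark 1.** The choice $\eta=1/n$ gives the rate $O(\sqrt{\ln n/n})$, uniformly in $\sigma$.

**Remark 2.** The two conditions on $\eta$ in Lemma 1 place no restriction on Theorem 1. The minimizer in (1) satisfies them whenever the bound is non-trivial.

### 2.2 Comparison with the Original Bound

For finite $\sigma$ and $d>0$, put

$$
K_d=\frac{4^{1/m}\sqrt\pi\,mr}{2\,\Gamma(m/2)^{1/m}}
\left(\frac{(8r+2)\alpha^2}{d^2}+\frac{\sigma\alpha^2}{\sqrt2\,d^3}+\frac{2r\sigma^2\alpha^2}{d^4}\right),
$$

and, for those $\epsilon>0$ at which the square root is defined,

$$
\Psi_d(\epsilon)=2\epsilon+B\sqrt{\frac{mr\ln(K_d/\epsilon)+\ln(2/\delta)}{2n}} .
$$

In this notation, Theorem 1 of [2] asserts that with probability at least $1-\delta$,

$$
R(f_{W_n})-R(f_{W_*})\ \le\ \Delta_n\ \le\ \min_\epsilon\Psi_r(\epsilon)\ \le\ \Psi_r(1/n). \tag{2}
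$$

The sums inside the supremum are printed there with the factor $1/(2n)$, so the second term is exactly $\Delta_n$.

Two corrections to (2) are needed.

- The denominators are printed with $d=r$, where the Cauchy scale $d=\gamma$ appears to be intended. With $d=r$, the bound on $\Delta_n$ is false for small $\gamma$ (Section 4.3).
- The left end lacks the factor $1/2$, and without it the excess risk can exceed even the right end. The halved excess risk can still exceed $\Delta_n$, so it must be bounded separately (Section 4.2).

With these corrections, Theorem 1 gives the whole statement.

**Corollary 1.** *Let $d=\gamma$. On the event (1), for every $\epsilon$ at which $\Psi_d$ is defined,*

$$
\Delta_n\le\Psi_d(\epsilon)\qquad\text{and}\qquad \mathcal E_n\le\Psi_d(\epsilon).
$$

*This covers both the minimum over $\epsilon$ and the choice $\epsilon=1/n$. The same conclusion holds with the printed value $d=r$ whenever $\gamma\ge1$.*

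## 3 Related Work

### 3.1 Bounds for the Squared Loss

For classical NMF with unit-norm basis vectors, the optimal coefficients are bounded in terms of the sample [3], [6]. Gribonval *et al.* [5] developed the passage from coefficient bounds to Lipschitz constants for many factorization models. The closest antecedent of (2) is the bound of Liu *et al.* [6], which has the same form and combines a covering number with Hoeffding's inequality [7]. Our last step, a union bound over finitely many functions, is this standard argument.

### 3.2 The Bound for Truncated CauchyNMF

The model and the statement proved here are due to Guan *et al.* [2]. Their proofs are in a supplement that we have not seen. According to their main text, the theorem is derived from a covering number and from their Lemma 1, which asserts that $\|h\|\le2\alpha+\sigma\alpha/(\sqrt2\gamma)$ for bases with unit-norm columns. A bound uniform in $W$ requires this for all such bases, and Section 4.1 shows that it does not hold for all of them. We know of no other proof of the theorem, and we use no result from [2].

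### 3.3 Geometric Rounding

Rounding weights to powers of $1+\eta$ and splitting a sorted list at large ratios are familiar devices in approximation algorithms. For a recent relative, Chierichetti *et al.* [8] approximate a multinomial logit model by estimating weight ratios within groups and imposing a fixed separation between groups. What we add is that such a description controls the truncated reconstruction error, and that the splitting threshold at position $k$ can be proportional to $1/k$ on the logarithmic scale. The product of the factors $1/k$ cancels the $m!$ possible orders of a column.

## 4 Illustrative Examples

The proof of Theorem 1 does not depend on this section.

### 4.1 Unbounded Coefficients

Let $\gamma=\sigma=r=1$ and $v=(0,1,1)^T$, and let $w_t$ be the unit vector in the direction $(1,t,t)^T$, where $0<t\le1/3$. Consider the reconstruction $\lambda(1,t,t)^T$. For $0\le\lambda\le1$ its loss is at least $2\ln(13/9)>\ln2$. For $\lambda>1$ its loss is $\ln 2+2g((1-\lambda t)^2)$. The unique optimum is therefore $\lambda=1/t$, and the optimal coefficient of $w_t$ exceeds $1/t$.

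Moreover, $f_{w_t}(v)=\ln2$, whereas $f_{w_0}(v)=2\ln2$. Thus the coefficients are unbounded as $t\to0$, and $W\mapsto f_W(v)$ is discontinuous.

### 4.2 The Factor $1/2$

Let $m=2$, $\gamma=\sigma=r=1$ and $\alpha,t\in(0,1)$, so that $\Psi_r=\Psi_\gamma$. Let the sample be $(\alpha,0)^T$ with probability $(1+t)/2$ and $(0,\alpha)^T$ otherwise. Put $c=g(\alpha^2)$. For a unit vector $w\ge0$, subadditivity and concavity of $g$ give

$$
f_w\big((\alpha,0)^T\big)\ge g(\alpha^2w_2^2)\ge cw_2^2,
\qquad
f_w\big((0,\alpha)^T\big)\ge cw_1^2,
$$

with equality when $w$ is a coordinate vector. Hence $W_*=(1,0)^T$, and $W_n$ is the direction of the majority of the samples.

Let $n=2k+1$. The event that exactly $k+1$ samples equal $(0,\alpha)^T$ has probability

$$
\binom nk2^{-n}(1-t^2)^k(1-t)\ \ge\ \frac{(1-t^2)^k(1-t)}{n+1}=:2\delta_n .
$$

On this event, $R(f_{W_n})-R(f_{W_*})=ct$. With $\delta=\delta_n$ and $n\to\infty$,

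$$
\frac{ct}{\Psi_\gamma(1/n)}\longrightarrow
2\cdot\frac{\ln(1+\alpha^2)}{\alpha^2}\cdot\frac{t}{\sqrt{-\ln(1-t^2)}} .
$$

This limit tends to $2$ as $\alpha,t\to0$. So the inequality between the two ends of (2) is false, and Corollary 1 fails if the factor $1/2$ in $\mathcal E_n$ is replaced by any larger constant. On the same event, $\Delta_n\le c(t+1/n)/4$, which is less than $\mathcal E_n=ct/2$ once $n>1/t$.

### 4.3 The Denominators

Let $r=n=100$, $m=200$, $\sigma=1$, $\delta=1/2$ and $\alpha=\gamma$. Let the sample be $\alpha$ times a uniformly chosen coordinate vector. The basis with columns $v_l/\alpha$ has empirical error $0$, and its error is $\ln2$ on each of the at least $100$ unseen directions. Hence $\Delta_n\ge(\ln2)/4>0.17$ for every sample.

As $\alpha=\gamma\to0$, however, $K_r\to0$ and $\Psi_r(K_r)\to\sqrt{(\ln4)/200}<0.09$. The second inequality of (2) therefore fails with the printed denominators.

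## 5 Conclusion

For i.i.d. bounded non-negative samples, the generalization bound of Truncated CauchyNMF follows from sorting and rounding the columns of the basis and applying a union bound. The proof compares reconstructions only on inliers and never estimates the size of a coefficient. It gives the corrected statement of [2] with a smaller constant, uniformly in the truncation level.

## Appendix A: Proof of Lemma 1

After dividing $v$, $h$ and $\alpha$ by $\gamma$, we may assume that $\gamma=1$ and $B=\alpha^2$.

**The classes.** Put $q=1+\eta$ and $J_k=m/(2k\eta^2)\ge32$ for $1\le k\le m$. Sort a column $w$ as $w_{(1)}\ge\dots\ge w_{(m)}$, breaking ties by index. Let $a_k=\lfloor\log_q w_{(k)}\rfloor$, with $a_k=-\infty$ if $w_{(k)}=0$ or $k=m+1$. Give position $k$ the label

- *zero*, if $w_{(k)}=0$;
- *cut*, if $w_{(k)}>0$ and $a_k-a_{k+1}>J_k+1$;
- the integer $a_k-a_{k+1}$, otherwise.

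The *type* of $w$ consists of its sorting permutation and its labels. Position $k$ has at most $J_k+4\le2J_k$ possible labels, and position $m$ has only $2\le J_m$. The number of types is therefore at most

$$\tfrac12\,m!\prod_{k=1}^m2J_k=\tfrac12(m/\eta^2)^m .$$

Put $W$ and $W'$ in the same class if corresponding columns have the same type. This gives at most $\frac12(m/\eta^2)^{mr}$ classes.

**Reduction.** Fix $W,W'$ in one class and a sample $v$. Since $g(z^2)\le\min\{z^2,|z|\}$, the loss at $h=0$ is at most $\min\{\alpha^2,\sqrt m\,\alpha\}$. If $\sqrt m\,\alpha\le8\eta\alpha^2$, there is nothing to prove. Otherwise $\sqrt m\,\alpha\le m/(8\eta)$, so in the infimum defining $f_W(v)$ we need only consider reconstructions $y=Wh$ with

$$
F:=\sum_i g(e_i^2)\le\min\Big\{\alpha^2,\frac m{8\eta}\Big\},\qquad\text{where } e_i=|v_i-y_i|. \tag{3}
$$

By symmetry, it suffices to show that $f_{W'}(v)\le F+8\eta\alpha^2$ for every such $y$. We may assume that $h$ has at most $m$ non-zero entries. This is automatic for $r\le m$. For $r>m$ it is Carathéodory's theorem: a non-negative combination of vectors in $\mathbb R^m$ is a non-negative combination of at most $m$ of them. Let $I=\{i:e_i^2\le\sigma\}$ be the set of inliers.

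**Matching one column.** Let $w,w'$ be the $j$-th columns of $W,W'$, with exponents $a_k,a'_k$. Put $x=h_jw$, so that $0\le x\le y$. We find $h'_j\ge0$ such that $x'=h'_jw'$ satisfies

$$
|x'_i-x_i|\le\eta x_i+\eta\alpha m^{-3/2}\qquad(i\in I). \tag{4}
$$

If $x$ vanishes on $I$, take $h'_j=0$, which makes no error on $I$. Otherwise, number the coordinates in the common sorted order for this step. Let $s=\min I$, so that $x_s>0$. Let $k\ge s$ be the first cut from $s$ onwards; it exists because the last positive position is a cut. Set

$$h'_j=h_jq^{a_s-a'_s}.$$

For $s\le i\le k$, equality of the labels gives $h'_jq^{a'_i}=h_jq^{a_i}$. Both $x_i$ and $x'_i$ then lie in $[h_jq^{a_i},h_jq^{a_i+1})$, so $|x'_i-x_i|\le\eta x_i$.

For $i>k$, the cut shows that both $x_i$ and $x'_i$ lie between $0$ and $h_jq^{a_k-J_k}\le q^{-J_k}x_k$. To bound $x_k$, put $u=\max\{x_k-\alpha,0\}$. Each of $e_1,\dots,e_k$ is at least $u$. One of them is the residual of the inlier $s$, so $u^2\le\sigma$, and hence $k\ln(1+u^2)\le F$. By (3),

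$$
u^2\le \exp(F/k)-1\le F\exp(F/k)\le\alpha^2\exp\Big(\frac m{8k\eta}\Big),
\qquad\text{so}\qquad
x_k\le2\alpha\exp\Big(\frac m{16k\eta}\Big).
$$

Since $\ln q\ge\eta/2$, we have $q^{J_k}\ge\exp(m/(4k\eta))$. Using $k\le m$ and the conditions on $\eta$, we obtain

$$
q^{-J_k}x_k\le2\alpha\exp\Big(-\frac3{16\eta}\Big)\le2\alpha\Big(\frac\eta{\sqrt m}\Big)^3\le\eta\alpha m^{-3/2}.
$$

This proves (4).

**Summing.** Let $y'=W'h'$. At most $m$ columns make an error on $I$, so (4) gives $|y'_i-y_i|\le\eta y_i+\eta\alpha/\sqrt m$ for $i\in I$. Since $y_i\le v_i+e_i$, the Cauchy–Schwarz inequality yields

$$
(v_i-y'_i)^2\le\Big((1+\eta)e_i+\eta v_i+\frac{\eta\alpha}{\sqrt m}\Big)^2
\le(1+3\eta)\Big((1+\eta)e_i^2+\eta v_i^2+\frac{\eta\alpha^2}m\Big).
$$

The function $g$ is non-decreasing, concave and $1$-Lipschitz, with $g(0)=0$. Thus $g(\lambda z+z')\le\lambda g(z)+z'$ for $\lambda\ge1$ and $z,z'\ge0$, and so

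$$
g\big((v_i-y'_i)^2\big)\le(1+3\eta)\Big((1+\eta)g(e_i^2)+\eta v_i^2+\frac{\eta\alpha^2}m\Big).
$$

This also holds for $i\notin I$, because there $g(e_i^2)$ is the maximum of $g$. Summing over all $i$, and using $F\le\alpha^2$ and $\eta\le1/8$, gives

$$
f_{W'}(v)\le(1+3\eta)(F+3\eta\alpha^2)\le F+(6\eta+9\eta^2)\alpha^2\le F+8\eta\alpha^2 .\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

We use Hoeffding's inequality [7]: for a fixed measurable $f$ with values in $[0,B]$ and $t>0$, each of the events $R(f)-R_n(f)>Bt$ and $R_n(f)-R(f)>Bt$ has probability at most $e^{-2nt^2}$.

Both $\Delta_n$ and $\mathcal E_n$ are at most $B/2$, so assume that $\Phi<B/2$. The minimum in (1) is attained, because the expression is continuous and tends to infinity as $\eta\to0$. Let $\eta$ attain it, and put

$$
A=mr\ln(\sqrt m/\eta),\qquad b=\ln(2/\delta),\qquad S=\sqrt{(A+b)/(2n)} .
$$

Then $4\eta+S<1/2$, so $\eta<1/8$ and $S<1/2$. The derivative vanishes at this interior minimum, that is, $4=mr/(4n\eta S)$. Hence

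$$
\frac1{16\eta}=\frac{nS}{mr}\ge\frac{2nS^2}{mr}\ge\ln\frac{\sqrt m}\eta .
$$

Lemma 1 therefore applies and gives at most $\frac12e^{2A}$ classes.

For each non-empty class $C$, let $f_C=\inf_{W\in C}f_W$. This function takes values in $[0,B]$, and it is measurable as an infimum of continuous functions. For $W\in C$ we have $0\le f_W-f_C\le8\eta B$, so

$$|R(f_W)-R_n(f_W)|\le8\eta B+|R(f_C)-R_n(f_C)| .$$

Put $t=\sqrt{(2A+b)/(2n)}$ and $t_0=\sqrt{b/(2n)}$. Outside an event of probability at most $e^{2A}e^{-2nt^2}+e^{-2nt_0^2}=\delta$,

$$
|R(f_C)-R_n(f_C)|\le Bt\ \text{ for all }C,
\qquad
R_n(f_{W_*})-R(f_{W_*})\le Bt_0 .
$$

In that case $2\Delta_n\le B(8\eta+t)$. Since $R_n(f_{W_n})\le R_n(f_{W_*})$, also

$$
2\mathcal E_n\le\big[R(f_{W_n})-R_n(f_{W_n})\big]+\big[R_n(f_{W_*})-R(f_{W_*})\big]\le B(8\eta+t+t_0).
$$

Finally, $t+t_0\le\sqrt{2(t^2+t_0^2)}=2S$. Thus $\Delta_n$ and $\mathcal E_n$ are both at most $B(4\eta+S)=\Phi$. $\blacksquare$

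## Appendix C: Proof of Corollary 1

Induction from $m=1,2$ with $\Gamma(z+1)=z\Gamma(z)$ gives $\Gamma(m/2)\le4m^{m/2}$. Keeping only the term $8r\alpha^2/d^2$ in $K_d$, we get

$$K_d\ge4\sqrt{\pi m}\,r^2\alpha^2/d^2 .$$

This is at least $2\sqrt m\,B$ if $d=\gamma$, and also if $d=r$ and $\gamma\ge1$.

For $\epsilon\le2B$, put $\eta=\epsilon/(2B)\le1$. Then $2\epsilon=4\eta B$ and $K_d/\epsilon\ge\sqrt m/\eta$, so $\Psi_d(\epsilon)\ge\Phi$. For $\epsilon>2B$, we have $\Psi_d(\epsilon)>B/2\ge\max\{\Delta_n,\mathcal E_n\}$ wherever $\Psi_d$ is defined. $\blacksquare$
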